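\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\RD}{\mathcal{RD}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\prf}{\noindent{\bf Proof}\ \ }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{cor}{Corollary}

\title{The Many-Help-One Problem for Several Independent Gauss-Markov Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The same $N$ terminals observe the leaves of $K$ independent Gauss-Markov
trees, and a decoder must reconstruct every root under a quadratic distortion
constraint. For $K=1$ the rate-distortion region was found by Tavildar,
Viswanath, and Wagner. We ask whether the regions of several trees add. They
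add for all values of the source parameters \emph{if and only if} the trees
are compatible, that is, have a common refinement. The positive half of this
result also yields the entire region for a tree of stationary processes, under
regularity conditions on the filters and spectra. At the other extreme, suppose
that each tree splits the terminals into $m$ groups of equally noisy siblings
and that these partitions cross completely. We give a code that aligns the
hidden noises of the different trees, and we determine the limiting sum rate
per source for many copies of one source. The gain can be as large as is
conceivable: over all $K$-tuples of tree sources, the supremum of the ratio
between the sum rates of separate and joint coding is exactly $K$.
\end{abstract}

\section{Introduction}

This paper concerns the distributed compression of several independent
Gaussian sources by one set of terminals. Tavildar, Viswanath, and
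Wagner~\cite{TVW} solved the many-help-one problem for a source that can be
embedded in a Gauss-Markov tree: Gaussian quantization followed by binning
achieves the whole rate-distortion region. The tree records which terminals
share which noise. Terminals that measure several unrelated quantities need
not share noise in the same pattern for all of them, so each quantity comes
with its own tree. This leads to the following problem.
\begin{itemize}
\item \emph{Sources}: There are $K$ independent memoryless sources. Each is a
Gauss-Markov tree with leaves labeled $1,\ldots,N$.
\item \emph{Encoders}: Encoder $i$ sees leaf $i$ of every tree and sends a
single message of rate $R_i$.
\item \emph{Decoder}: The decoder reconstructs the root of tree $k$ with
mean-square error at most $d_k$, for every $k$.
\item \emph{Question}: Is it optimal to code the $K$ sources separately, and
if not, how much can be gained?
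\end{itemize}

The answer depends on how the shapes of the trees fit together. In
Section~\ref{sec:compatible} we show that separate coding achieves the entire
region if the trees have a common refinement. From this we deduce the region
for a tree of stationary processes with summable filters and continuous
spectra that are positive at the root and the leaves.

For other trees there is a gain, and a small example shows where it comes
from. Let three terminals hold $(y_1,y_1')$, $(y_1,y_2')$, and $(y_2,y_2')$,
and suppose that the decoder needs $y_1+y_2$ and $y_1'+y_2'$. Treating the two
sums separately takes four numbers, but the three numbers
\begin{equation}\label{eq:three}
y_1-y_1',\qquad y_1+y_2',\qquad y_2-y_2'
\end{equation}
already suffice. In Section~\ref{sec:crossed} we develop this idea for trees
whose groups of equally noisy sibling leaves cross completely. We bound the sum
rate from both sides, find its exact limit per source for many copies of one
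source, and show that $K$ suitable trees can be compressed for nearly the price
of one. Finally, Section~\ref{sec:converse} shows that the common-refinement
condition cannot be weakened: whenever it fails, additivity fails on an open
set of source parameters.

\section{Compatible Trees}\label{sec:compatible}

This section proceeds as follows:
\begin{itemize}
\item we define the sources and the notion of compatibility
(Section~\ref{sec:trees});
\item we state the problem and review the known cases
(Section~\ref{sec:problem});
\item we recall the Berger-Tung inner bound (Section~\ref{sec:inner}) and give
an outer bound for many sources on one tree (Section~\ref{sec:outer});
\item we conclude that the regions add (Section~\ref{sec:main}) and treat
sources with memory (Section~\ref{sec:memory}).
\end{itemize}
Logarithms are natural, and $[N]=\{1,\ldots,N\}$.

\subsection{Gauss-Markov Trees and Compatibility}\label{sec:trees}

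A \emph{tree} is a finite rooted tree with root $o$ and with leaves, other than
$o$, labeled by $[N]$. We write $p(v)$ for the parent of a node $v$. The
\emph{cluster} $\Ob(v)$ is the set of leaves at or below $v$. A \emph{source
on the tree} is a family
\begin{equation}\label{eq:source}
x_o=z_o,\qquad x_v=a_vx_{p(v)}+z_v\quad(v\neq o),
\end{equation}
where the gains $a_v$ are real and the noises $z_v$ are independent, zero-mean
Gaussian variables with variances $\nu_v\ge0$. We assume that the root and the
leaves have positive variance, and we put $x_{p(o)}=0$. As in~\cite{TVW}, a
terminal that observes an internal node, or the root itself, is represented by
a noiseless leaf attached to that node.

Trees $T_1,\ldots,T_K$ are \emph{compatible} if any two of their clusters are
nested or disjoint. This is the usual notion in phylogenetics~\cite{SS}, where
it characterizes the existence of a common refinement.

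\begin{claim}\label{claim:refine}
If $T_1,\ldots,T_K$ are compatible, then there is one tree $T$ such that the
root and leaves of any source on any $T_k$ are the root and leaves of a source
on $T$.
\end{claim}
\prf Let $T$ have a node for each cluster of any of the trees, ordered by
inclusion, and an extra root above $[N]$. Fix $k$. Assign to the node $A$ the
variable at the lowest node $v(A)$ of $T_k$ whose cluster contains $A$, and
assign $x_o$ to the extra root. Suppose that the cluster $A'$ is the parent of
$A$. Every node after $v(A')$ on the path from $v(A')$ down to $v(A)$ has a
cluster that contains $A$ but not $A'$. By compatibility that cluster is $A$.
Likewise, the nodes on the path from $o$ to $v([N])$ have cluster $[N]$. Thus
different edges of $T$ use disjoint sets of noises, and (\ref{eq:source})
holds on $T$. An empty path gives gain one and noise zero. \eop

\subsection{Problem Statement}\label{sec:problem}

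Let $x^{(k)}$ be a source on $T_k$, for $k\in[K]$. The sources are independent
of each other and i.i.d.\ in time. In a code of length $n$, encoder $i$ maps
$n$ samples of $(x_i^{(1)},\ldots,x_i^{(K)})$ to a message $C_i$ with at most
$e^{nR_i}$ values. From $C=(C_1,\ldots,C_N)$ the decoder estimates each root
$x_o^{(k)}$ with time-averaged mean-square error at most $d_k$. Let $\RD^*$ be
the closure of the set of achievable $(\mathbf R,d_1,\ldots,d_K)$, and let
$\RD_k^*$ be the corresponding region for source $k$ alone. Separate coding
achieves
\[
\RD_{\rm sep}=\mathrm{cl}\Big\{\Big(\sum_k\mathbf R^{(k)},d_1,\ldots,d_K\Big):
(\mathbf R^{(k)},d_k)\in\RD_k^*\text{ for all }k\Big\}.
\]
We write $S(d_1,\ldots,d_K)$ for the least sum rate in $\RD^*$ and $S_k(d_k)$
for the least sum rate in $\RD_k^*$.

Two cases of this problem are already solved:
\begin{itemize}
\item $K=1$ is the theorem of~\cite{TVW}, which extends the solution of the CEO
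problem~\cite{Oohama05,PTR}; see also~\cite{Oohama09}.
\item If every leaf of every tree is a child of the root, we have the parallel
Gaussian CEO problem. Ekrem and Ulukus~\cite[Theorem~7]{EU} found its region,
which is the sum of the scalar regions.
\end{itemize}
For more general vector sources, the one-helper problem is solved
in~\cite{RW}, and the outer bound of~\cite{WC} for the vector CEO problem is
tight at high resolution. These results do not cover trees with hidden noise
that is shared by some of the terminals.

Gains from coding across independent components are known in problems with
several receivers~\cite{CJ,Watanabe}. Here there is only one. Linear schemes
such as (\ref{eq:three}) belong to the subject of vector-linear function
computation, which has been studied over finite fields; see~\cite{Guang} and
its references.

\subsection{Quantization and Binning}\label{sec:inner}

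\begin{lemma}[Berger-Tung inner bound \cite{Berger,Tung}]\label{lem:BT}
Let $x_i$ be the observations of encoder $i$ over $n$ time instants, and let
$u_i$ be a linear function of $x_i$ plus independent, nondegenerate Gaussian
noise. For any ordering of the encoders, the rates
$\frac1nI(x_i;u_i|u_{<i})$ are achievable together with the distortions of the
conditional-mean estimates given $u$. These rates sum to $\frac1nI(x;u)$.
\end{lemma}

Our regions are closed, convex, upward-closed subsets of the nonnegative
orthant. Such a set is determined by the infima of the linear forms with
strictly positive coefficients. Given positive weights $\alpha_i$, number the
encoders so that $\alpha_1\le\cdots\le\alpha_N$. Put $\alpha_0=0$ and
$\delta_i=\alpha_{i+1}-\alpha_i$, so that
\[
\alpha\cdot\mathbf R=\sum_{i=0}^{N-1}\delta_i\sum_{l>i}R_l .
\]
For a single source and $\mu>0$, define
\begin{equation}\label{eq:Phi}
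\Phi(\alpha,\mu)=\min_{b\ge0}\Big\{\sum_{i=0}^{N-1}\delta_i\,
I(x;u_{>i}|u_{\le i})+\mu\Var(x_o|u)\Big\},\qquad
u_i=\sqrt{b_i}\,x_i+\xi_i,
\end{equation}
where the $\xi_i$ are independent standard normal variables. By
Lemma~\ref{lem:BT}, the cost $\alpha\cdot\mathbf R+\mu d=\Phi(\alpha,\mu)$ is
achievable.

The objective in (\ref{eq:Phi}) equals $\mu\Var(x_o)$ at $b=0$ and is at least
$\frac{\alpha_1}2\log(1+b_i\Var(x_i))$ for each $i$. The minimum may therefore
be taken over a compact set, locally uniformly in the source parameters. It
follows that $\Phi$ is continuous in these parameters.

\subsection{An Outer Bound for Many Sources on One Tree}\label{sec:outer}

The next lemma concerns a single sample of many sources. Samples at different
times will simply count as different sources.

\begin{lemma}\label{lem:outer}
Let $x^{(1)},\ldots,x^{(J)}$ be independent sources on the same tree, with
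arbitrary parameters, and let $\Phi_j$ be the function (\ref{eq:Phi}) for
source $j$. Let $C_i$ be a finite-valued function of $(x_i^{(j)})_{j\in[J]}$
and of independent randomness private to encoder $i$. Then for all positive
$\alpha_i$ and $\mu_j$ and all estimates $\hat x^{(j)}(C)$,
\[
\sum_{i=0}^{N-1}\delta_i\,I(x;C_{>i}|C_{\le i})
+\sum_j\mu_j\E\big(x_o^{(j)}-\hat x^{(j)}\big)^2
\ \ge\ \sum_j\Phi_j(\alpha,\mu_j).
\]
\end{lemma}
\prf See Appendix~\ref{app:outer}. \eop

The proof keeps the node-by-node decomposition of the rate from~\cite{TVW}.
That paper bounds the terms with an entropy-power inequality for identically
distributed coordinates. We instead use Fisher information, one coordinate at
a time, in the spirit of~\cite{EU,WC}. The main difficulty is that a terminal
may be useful for one source and useless for another. We deal with this by
truncating the bounds separately at each node and in each coordinate.

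\subsection{Main Result}\label{sec:main}

\begin{theorem}\label{thm:add}
If $T_1,\ldots,T_K$ are compatible, then $\RD^*=\RD_{\rm sep}$ for all
independent sources on these trees. Moreover, for all positive weights,
\begin{equation}\label{eq:support}
\inf_{\RD^*}\Big(\alpha\cdot\mathbf R+\sum_k\mu_kd_k\Big)
=\sum_k\Phi_k(\alpha,\mu_k).
\end{equation}
\end{theorem}
\prf By Claim~\ref{claim:refine}, a code of length $n$ acts on $Kn$ independent
sources on one tree. Since $n\sum_{l>i}R_l\ge I(x;C_{>i}|C_{\le i})$,
Lemma~\ref{lem:outer} shows that the left side of (\ref{eq:support}) is at
least the right side. By Lemma~\ref{lem:BT}, the right side is attained in
$\RD_{\rm sep}\subset\RD^*$. \eop

For $K=1$ this is the theorem of~\cite{TVW}. By convex duality, it gives
\begin{equation}\label{eq:dual}
S_k(d)=\sup_{\mu>0}\big\{\Phi_k(\mathbf 1,\mu)-\mu d\big\}.
\end{equation}

\subsection{Sources with Memory}\label{sec:memory}

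Now let the $z_v$ in (\ref{eq:source}) be independent, zero-mean, stationary
Gaussian processes with spectral densities $\nu_v(\omega)$, normalized so that
white noise of unit variance has density one. Let each $a_v$ act by
convolution, with frequency response $\hat a_v(\omega)$. The decoder wants the
root process, and $\RD^*$ is defined as before. Let $\Phi_\omega$ be the
function (\ref{eq:Phi}) for the memoryless source with gains
$|\hat a_v(\omega)|$ and noise variances $\nu_v(\omega)$.

\begin{theorem}\label{thm:memory}
Suppose that the filters are real and absolutely summable, that the $\nu_v$ are
continuous, and that the root and the leaves have strictly positive spectral
densities. Then for all positive weights,
\[
\inf_{\RD^*}(\alpha\cdot\mathbf R+\mu d)
=\frac1\pi\int_0^\pi\Phi_\omega(\alpha,\mu)\,d\omega .
\]
\end{theorem}
\prf See Appendix~\ref{app:memory}. \eop

Thus quantization and binning in each frequency band achieves the entire
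region.

\section{Crossed Trees}\label{sec:crossed}

We now consider trees that are far from compatible. Suppose that in each tree
the leaves have $m\ge2$ distinct parents. In source $k$, let
$y^{(k)}\in\mathbb R^m$ be the vector of these parent variables, with
covariance matrix $\Gamma_k$, and suppose that
\begin{equation}\label{eq:leaves}
x_i^{(k)}=y^{(k)}_{c_k(i)}+z_i^{(k)},\qquad\Var\big(z_i^{(k)}\big)=\tau_k\ge0 .
\end{equation}
The rest of each tree is arbitrary. We call $(c_1(i),\ldots,c_K(i))\in[m]^K$
the \emph{cell} of encoder $i$. The trees are \emph{$M$-crossed} if every cell
contains at least $M\ge1$ encoders. For fixed $m$, $K$, and $M$, this holds with
probability tending to one as $N\to\infty$ if the $c_k(i)$ are chosen
independently and uniformly.

\subsection{Main Result}

For $\theta\in\mathbb R^m$, define
\begin{align*}
F_k(\theta)&=\tfrac12\log(1+\theta^T\Gamma_k\theta)
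+\tfrac{\tau_k}2\|\theta\|_1^2,\\
\gamma_k(\theta)&=\frac1{m-1}\Big(\|\theta\|_1\sum_c|\theta_c|(\Gamma_k)_{cc}
-\theta^T\Gamma_k\theta\Big).
\end{align*}
Say that $\theta$ is \emph{feasible} for source $k$ at distortion $d$ if
$\Var(x_o^{(k)}|\theta^Ty^{(k)}+\xi)\le d$, where $\xi$ is an independent
standard normal variable. Let
\[
S_k^\flat(d)=\min\{F_k(\theta):\theta\text{ is feasible at distortion }d\}.
\]
The first term of $F_k$ is the rate at which one encoder with access to all of
$y^{(k)}$ could describe $\theta^Ty^{(k)}$. The second is the rate spent on the
leaf noises. No further rate is charged for the hidden noises. In particular,
if $\tau_k=0$, then $S_k^\flat$ is the rate-distortion function with a
centralized encoder.

\begin{theorem}\label{thm:crossed}
Consider independent tree sources that satisfy (\ref{eq:leaves}).
\begin{itemize}
\item[(a)] For every $l\in[K]$,
\[
S(d_1,\ldots,d_K)\ge S_l(d_l)+\sum_{k\ne l}S_k^\flat(d_k),
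\qquad\text{and}\qquad S_l(d_l)\ge S_l^\flat(d_l).
\]
\item[(b)] Let $\theta_k\neq0$ be feasible for source $k$ at distortion $d_k$.
Put
\[
\eta=\sum_k\tau_k\|\theta_k\|_1^2,\qquad
q=\max_{k,c}\Big(1-\frac{|\theta_{k,c}|}{\|\theta_k\|_1}\Big),\qquad
\eta_*=\eta q^{K-1}.
\]
If the trees are $M$-crossed and $M>\eta_*$, then
\begin{equation}\label{eq:upper}
S(d_1,\ldots,d_K)\le\sum_kF_k(\theta_k)
+\frac{m-1}2\log\Big(1+\sum_k\gamma_k(\theta_k)\Big)
+\frac{\eta\eta_*}{2(M-\eta_*)} .
\end{equation}
\end{itemize}
\end{theorem}
\prf See Appendix~\ref{app:crossed}. \eop

Each vector $y^{(k)}$ has one direction that the decoder needs and $m-1$ that
it does not. The code behind (\ref{eq:upper}) places the unwanted directions of
all $K$ sources in the same subspace, so that the decoder learns only their
sum. This is why the sum over $k$ appears inside the logarithm. The
construction is a form of interference alignment. Tensor products have been
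used in a similar way for the repair of storage codes~\cite{CHJL}.

\begin{cor}\label{cor:limit}
Fix a tree law for $(x_o,y)$, a leaf noise variance $\tau\ge0$, and a
distortion with $\Var(x_o|y)<d<\Var(x_o)$. For each $K$, take $K$ independent
sources of the form (\ref{eq:leaves}) with these parameters, on $1$-crossed
trees (so that $N\ge m^K$). Then
\[
\lim_{K\to\infty}\frac1KS(d,\ldots,d)=S^\flat(d).
\]
\end{cor}
\prf Part (a) gives $S\ge KS^\flat(d)$. Scaling a minimizer $\theta$ up
slightly makes the distortion constraint strict. Hence there is a feasible
$\theta$ with no zero entry and with $F(\theta)$ arbitrarily close to
$S^\flat(d)$. Use it for every source. Then $q<1$, so $\eta_*$ and
$\eta\eta_*$ tend to zero, and the middle term of (\ref{eq:upper}) is
$O(\log K)$. \eop

\subsection{A Symmetric Example}\label{sec:example}

In every source, let $y_c=x_o+z_c$, where $x_o,z_1,\ldots,z_m$ are independent
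standard normal variables, and let $\tau_k=\tau$. Parametrize the distortion by
$\beta>0$:
\[
d(\beta)=\frac{1+\beta}{1+(m+1)\beta},\qquad
A(\beta)=\frac12\log\big(1+(m+1)\beta\big)+\frac{\tau m\beta}2 .
\]
A vector $\theta$ is feasible at $d(\beta)$ exactly when
$(\mathbf 1^T\theta)^2/(1+\|\theta\|_2^2)\ge m\beta/(1+\beta)$. Averaging the
entries of $\theta$ preserves feasibility and does not increase $F$. The
minimizer is therefore $\theta=\sqrt{\beta/m}\,\mathbf 1$, for which
$F(\theta)=A(\beta)$ and $\gamma(\theta)=\beta$.

For one source alone, with at least one encoder below each $y_c$, we have
\begin{equation}\label{eq:single}
S_k(d(\beta))\ge A(\beta)+\frac{m-1}2\log(1+\beta),
\quad\text{with equality if }\tau=0 .
\end{equation}
For $\tau=0$ this is the CEO sum rate~\cite{Oohama05,PTR}. To verify it in
general, take test channels as in (\ref{eq:Phi}) and put
$s_c=\sum_{i:c(i)=c}b_i/(1+\tau b_i)$ and $t_c=s_c/(1+s_c)$. The distortion $d$
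satisfies $1/d=1+\sum_ct_c$, and
\[
I(x;u)=\frac12\log\frac1d+\sum_c\frac12\log(1+s_c)
+\sum_i\frac12\log(1+\tau b_i)
\ge\frac12\log\frac1d+\sum_cg(t_c),
\]
where $g(t)=-\frac12\log(1-t)+\frac{\tau t}{2(1-t)}$ is convex and increasing.
By Jensen's inequality, the rate is at least
$\frac12\log\frac1d+mg\big((1/d-1)/m\big)$. This is convex and decreasing in
$d$, so by (\ref{eq:dual}) it is a lower bound on $S_k(d)$. At $d=d(\beta)$ it
is the right side of (\ref{eq:single}). If $\tau=0$, it is attained by taking
$s_c=\beta$.

Theorem~\ref{thm:crossed} now gives the following.

\begin{cor}\label{cor:sym}
In this example, let $\tau=0$ and $d_k=d(\beta_k)$, and let the trees be
$1$-crossed. Then
\[
\frac{m-1}2\log\Big(1+\max_k\beta_k\Big)\ \le\ S-\sum_kA(\beta_k)\ \le\
\frac{m-1}2\log\Big(1+\sum_k\beta_k\Big).
\]
For $\tau>0$ and $M$-crossed trees with $M>\eta_*$, the same holds with the
last term of (\ref{eq:upper}) added on the right.
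\end{cor}

For $\tau=0$ the two bounds differ by at most $\frac{m-1}2\log K$ at all
distortions. Separate coding pays $\frac{m-1}2\sum_k\log(1+\beta_k)$ instead.

\subsection{The Largest Possible Gain}

\begin{theorem}\label{thm:factor}
For each $K$, the supremum of $\sum_kS_k(d_k)/S(d_1,\ldots,d_K)$ over all $N$,
all $K$-tuples of independent tree sources, and all distortions with
$0<S<\infty$ is equal to $K$.
\end{theorem}
\prf Condition a joint code on all the sources except the $k$th, apply
Lemma~\ref{lem:outer} with $\alpha=\mathbf 1$, and average. By (\ref{eq:dual}),
this gives $S\ge S_k(d_k)$, so the ratio is at most $K$. In
Corollary~\ref{cor:sym}, take $\tau=0$ and $\beta_k=\beta\to\infty$. Then
\[
S=\frac{K+m-1}2\log\beta+O(1),\qquad
\sum_kS_k=\frac{Km}2\log\beta+O(1).
\]
The ratio tends to $Km/(K+m-1)$, which tends to $K$ as $m\to\infty$. \eop

\section{Necessity of Compatibility}\label{sec:converse}

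Crossed trees have many pairs of clusters that are neither nested nor
disjoint. One such pair is already enough to destroy additivity.

\begin{theorem}\label{thm:necessary}
Suppose that $T_1,\ldots,T_K$ are not compatible, and let $1\le r<4/3$. Then
there are distortions $d_k$, and a nonempty open set of source parameters with
all noise variances positive, on which
\[
r\,S(d_1,\ldots,d_K)<\sum_kS_k(d_k)<\infty .
\]
Consequently, $\RD^*=\RD_{\rm sep}$ for all independent sources on
$T_1,\ldots,T_K$ if and only if these trees are compatible.
\end{theorem}
\prf See Appendix~\ref{app:necessary}. \eop

The theorem does not say that every choice of parameters on incompatible trees
gives a gain. We have also not found the exact region for incompatible trees.
In particular, the gap in Corollary~\ref{cor:sym} remains open, even for
$K=m=2$.

\appendix

\section{Proof of Lemma~\ref{lem:outer}}\label{app:outer}

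Until Section~\ref{app:zero}, assume that all noise variances are positive.
Write $x_v$ for the vector $(x_v^{(j)})_{j\in[J]}$, and $C_B=(C_i)_{i\in B}$.
Given $x_{p(v)}$, the variables and messages at or below $v$ are independent of
all other variables and messages. The chain rule, with parents listed before
their children, therefore gives
\begin{equation}\label{eq:chain}
I(x;C_B)=\sum_vI(x_v;C_B|x_{p(v)}),\qquad B\subset[N].
\end{equation}

\subsection{Inequalities at One Node}

For each node $v$ and coordinate $j$, define $t_{vj}(B)$ by
\[
\mmse\big(z_v^{(j)}\,\big|\,x_{p(v)},C_B\big)
=\nu_{vj}\big(1-\nu_{vj}t_{vj}(B)\big),
\]
and put $t_{vj}=t_{vj}([N])$. Since $C$ has finitely many values,
$0\le t_{vj}(B)\le t_{vj}<1/\nu_{vj}$. At a leaf $i$, $t_{ij}(B)$ equals
$t_{ij}$ if $i\in B$ and zero otherwise. Define the increasing functions
\[
\psi_{vj}(s)=\frac s{1+\nu_{vj}s},\qquad
\rho_{vj}(t)=-\frac12\log(1-\nu_{vj}t),
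\]
so that $\rho_{vj}(\psi_{vj}(s))=\frac12\log(1+\nu_{vj}s)$. The numbers
$\rho_{vj}(t_{vj})$ play the role of the noise-quantization rates
of~\cite{TVW}. For an internal node $v$, let
$s_{vj}(B)=\sum_wa_{wj}^2t_{wj}(B)$. Here and below, $w$ ranges over the
children of $v$.

\begin{lemma}\label{lem:node}
Let $G\subset[J]$ and $x_v^G=(x_v^{(j)})_{j\in G}$. At every node,
\begin{equation}\label{eq:low}
I(x_v^G;C|x_{p(v)})\ge\sum_{j\in G}\rho_{vj}(t_{vj}).
\end{equation}
At every internal node, for every $B$,
\begin{align}
t_{vj}(B)&\le\psi_{vj}(s_{vj}(B)),\label{eq:rec}\\
I(x_v^G;C_B|x_{p(v)})&\le\sum_{j\in G}\rho_{vj}\big(\psi_{vj}(s_{vj}(B))\big).
\label{eq:up}
\end{align}
\end{lemma}
\prf The coordinates of $x_v$ are independent given $x_{p(v)}$. Thus
(\ref{eq:low}) follows from subadditivity of entropy and the maximum-entropy
property of the Gaussian law.

For a child $w$, let $Q_w(c|x)=\mathbb P(C_{B\cap\Ob(w)}=c\,|\,x_v=x)$. This is
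a Gaussian average of a bounded nonnegative function, so it is either
identically zero or positive and smooth in $x$. Differentiating the Gaussian
kernel gives
\[
\frac{\partial}{\partial x^{(j)}}\log Q_w(c|x)
=\frac{a_{wj}}{\nu_{wj}}\,
\E\big[z_w^{(j)}\,\big|\,x_v=x,\ C_{B\cap\Ob(w)}=c\big].
\]
The density of $x_v$ given $(x_{p(v)},C_B)$ is proportional to its density
given $x_{p(v)}$ times $\prod_wQ_w$. Its logarithmic derivative in coordinate
$j$ is therefore
\[
-\frac{z_v^{(j)}}{\nu_{vj}}+\sum_w\frac{a_{wj}}{\nu_{wj}}\,
\E\big[z_w^{(j)}\,\big|\,x_v,C_{B\cap\Ob(w)}\big].
\]
Given $(x_v,x_{p(v)})$, the terms of the sum are independent and have mean
zero. So the whole expression has second moment $1/\nu_{vj}+s_{vj}(B)$.

Stam's inequality~\cite{Stam} states that a smooth density on $\mathbb R$ with
finite variance and Fisher information $\mathcal J$ has entropy at least
$\frac12\log(2\pi e/\mathcal J)$. Let $x_v^{-j}$ denote the other coordinates
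of $x_v$. Stam's and Jensen's inequalities give
\begin{equation}\label{eq:stam}
h\big(x_v^{(j)}\,\big|\,x_v^{-j},x_{p(v)},C_B\big)
\ge\frac12\log\frac{2\pi e\,\nu_{vj}}{1+\nu_{vj}s_{vj}(B)} .
\end{equation}
The left side is at most
$\frac12\log\big(2\pi e\,\nu_{vj}(1-\nu_{vj}t_{vj}(B))\big)$, which proves
(\ref{eq:rec}). By independence of the coordinates,
\[
I(x_v^G;C_B|x_{p(v)})\le\sum_{j\in G}I(x_v^{(j)};C_B|x_v^{-j},x_{p(v)}),
\]
so (\ref{eq:stam}) also proves (\ref{eq:up}). \eop

\subsection{Revealing the Messages in Order}

For $\lambda\in[0,N]$, define the following numbers from the leaves upward:
\begin{align*}
t_{ij}^\lambda&=t_{ij}\min\{1,(\lambda-i+1)^+\}&&\text{at a leaf }i,\\
t_{vj}^\lambda&=\min\Big\{t_{vj},\
\psi_{vj}\Big(\sum_wa_{wj}^2t_{wj}^\lambda\Big)\Big\}
&&\text{at an internal node }v.
\end{align*}
They are continuous and nondecreasing in $\lambda$, and they vanish at
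$\lambda=0$. Induction with (\ref{eq:rec}) shows that $t_{vj}^N=t_{vj}$, and
that $t_{vj}([i])\le t_{vj}^i$ for $i=0,\ldots,N$. We claim that
\begin{equation}\label{eq:nodebound}
I(x_v;C_{>i}|x_{p(v)},C_{\le i})
\ge\sum_j\big(\rho_{vj}(t_{vj})-\rho_{vj}(t_{vj}^i)\big).
\end{equation}
At a leaf $v\le i$ the right side is zero. At a leaf $v>i$ we have
$I(x_v;C_{\le i}|x_{p(v)})=0$, and (\ref{eq:low}) applies. At an internal node,
let $G=\{j:t_{vj}^i<t_{vj}\}$. Only these coordinates contribute to the right
side, and for them
\[
t_{vj}^i=\psi_{vj}\Big(\sum_wa_{wj}^2t_{wj}^i\Big)\ge\psi_{vj}(s_{vj}([i])).
\]
The left side of (\ref{eq:nodebound}) is at least
$I(x_v^G;C|x_{p(v)})-I(x_v^G;C_{\le i}|x_{p(v)})$. The claim now follows from
(\ref{eq:low}) and (\ref{eq:up}). Summing over $v$ with (\ref{eq:chain}), we
obtain
\begin{equation}\label{eq:sumbound}
I(x;C_{>i}|C_{\le i})\ge\sum_j\sum_v
\big(\rho_{vj}(t_{vj})-\rho_{vj}(t_{vj}^i)\big).
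\end{equation}

\subsection{Matching Test Channels}

Fix $j$ and drop it from the notation. We lower the numbers $t_v$, from the
root downward, until the recursion (\ref{eq:rec}) becomes an equality. Put
$\tilde t_o=t_o$. Given $\tilde t_v\in[0,t_v]$ at an internal node, let
$\lambda_v$ be the least $\lambda$ with $t_v^\lambda=\tilde t_v$, and put
$\tilde t_w=t_w^{\lambda_v}$ for each child $w$. At every node, let
$\tilde t_v^\lambda=\min\{\tilde t_v,t_v^\lambda\}$. Then at each internal node
\begin{equation}\label{eq:exact}
\tilde t_v^\lambda=\psi_v\Big(\sum_wa_w^2\tilde t_w^\lambda\Big),
\qquad 0\le\lambda\le N.
\end{equation}
Indeed, the identity $t_v^\lambda=\psi_v(\sum_wa_w^2t_w^\lambda)$ holds at
$\lambda=0$. It holds for $\lambda<\lambda_v$ because there $t_v^\lambda<t_v$,
and so it holds at $\lambda_v$ by continuity. By monotonicity,
$\tilde t_v^\lambda$ and $\tilde t_w^\lambda$ are the values of
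$t_v^{\lambda'}$ and $t_w^{\lambda'}$ at $\lambda'=\min\{\lambda,\lambda_v\}$.
This proves (\ref{eq:exact}).

At each leaf $l$ we have $\tilde t_l<1/\nu_l$, so we can choose $b_l\ge0$ with
$\psi_l(b_l)=\tilde t_l$. Consider the corresponding test channels in
(\ref{eq:Phi}). As an observation of $x_v$, the variables $u_l$ with
$l\in[i]\cap\Ob(v)$ are equivalent to $\sqrt{s_v}\,x_v$ plus standard normal
noise, for some precision $s_v$. At a leaf $l$, this precision is $b_l$ if
$l\le i$ and zero otherwise. At an internal node it is
$\sum_wa_w^2\psi_w(s_w)$. By (\ref{eq:exact}), $\psi_v(s_v)=\tilde t_v^i$ at
every node, and hence $I(x_v;u_{\le i}|x_{p(v)})=\rho_v(\tilde t_v^i)$.
Applying (\ref{eq:chain}) to $u$ gives
\[
I(x;u_{>i}|u_{\le i})
=\sum_v\big(\rho_v(\tilde t_v)-\rho_v(t_v^i)\big)^+
\le\sum_v\big(\rho_v(t_v)-\rho_v(t_v^i)\big).
\]
Moreover, $\Var(x_o|u)=\nu_o(1-\nu_ot_o)=\mmse(x_o|C)$. Doing this for every
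$j$ and using (\ref{eq:sumbound}) proves Lemma~\ref{lem:outer} when the noise
variances are positive.

\subsection{Noise Variances Equal to Zero}\label{app:zero}

\begin{lemma}\label{lem:cont}
Fix finite-valued, privately randomized encoders and a decoder, and apply them
to zero-mean, jointly Gaussian observations and targets. The law of $C$, the
entropies $H(C_i|x_i)$, and the distortions are continuous in the joint
covariance matrix at every point where each individual observation vector $x_i$
has a nonsingular covariance matrix.
\end{lemma}
\prf Realize the sources as the square roots of their covariance matrices
applied to one standard normal vector. A perturbed source $x'$ then converges
to $x$ in mean square, and the law of each $x_i'$ converges to that of $x_i$ in
total variation. Let $f$ be bounded and measurable. Approximating $f$ by a
bounded continuous function in $L^1$ of the law of $x_i$ shows that
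$\E|f(x_i')-f(x_i)|\to0$. Apply this to the functions
$\mathbb P(C_i=c\,|\,x_i=\cdot)$. Since there are finitely many messages and
decoder outputs, all the assertions follow. \eop

Now replace each $\nu_{vj}$ by $\nu_{vj}+\epsilon$, keep the code fixed, and
let $\epsilon\to0$. We have
$I(x;C_{>i}|C_{\le i})=H(C_{>i}|C_{\le i})-\sum_{l>i}H(C_l|x_l)$, so the left
side in Lemma~\ref{lem:outer} converges by Lemma~\ref{lem:cont}. The right side
converges because $\Phi$ is continuous. \eop

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

We use the standard comparison of Toeplitz and circulant
matrices~\cite{Gray}. Note that $\Phi_\omega$ is continuous in $\omega$. Let
$\varphi_v(\omega)$ be the sum of the arguments of the frequency responses on
the path from $o$ to $v$, with $\arg0=0$. Given $P$ samples at node $v$, take
their unitary discrete Fourier transform and multiply the coefficient at
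frequency $\omega$ by $e^{-\mathrm i\varphi_v(\omega)}$. For $0<\omega<\pi$,
keep $\sqrt2$ times the real and imaginary parts. For $\omega\in\{0,\pi\}$,
keep the coefficient itself, which is real. This is an orthogonal map of
$\mathbb R^P$, which we call the \emph{transform at $v$}.

\subsection{Converse}

Fix a code of length $n$ with rates $\mathbf R$ and distortion $d$, and let $P$
be a multiple of $n$. Define a periodic source whose filters and noise
covariances are $P\times P$ circulant matrices with eigenvalues
$\hat a_v(2\pi j/P)$ and $\nu_v(2\pi j/P)$. Its covariances are Riemann sums
for those of the stationary source. Apply the code to each of its $P/n$
blocks. By Lemma~\ref{lem:cont}, the resulting distortion $d_P$ tends to $d$.

The transforms turn the periodic source into $P$ independent sources on one
tree, with gains $|\hat a_v(2\pi j/P)|$ and variances $\nu_v(2\pi j/P)$.
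Lemma~\ref{lem:outer} gives
\[
\alpha\cdot\mathbf R+\mu d_P\ge\frac1P\sum_{j=0}^{P-1}
\Phi_{2\pi j/P}(\alpha,\mu).
\]
Letting $P\to\infty$ proves the lower bound.

\subsection{Achievability}

Fix $\epsilon>0$. For each $\omega_0\in[0,\pi]$, choose a code for the
memoryless source at $\omega_0$ with cost less than $\Phi_{\omega_0}+\epsilon$.
By Lemma~\ref{lem:cont}, this bound persists for all Gaussian input blocks
with nearby covariance matrices. By compactness, we can split $[0,\pi]$ into
finitely many intervals, each assigned one such $\omega_0$ and its code, with
two properties. First, $\Phi_{\omega_0}\le\Phi_\omega+\epsilon$ throughout the
interval. Second, the cost bound holds for any block of independent samples
from the sources at frequencies in the interval, and for all sufficiently small
perturbations of the covariance of such a block.

Apply the transforms to $P$ consecutive samples of the stationary source. As
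$P\to\infty$, the covariances of the outputs differ from those in the periodic
case by $o(1)$, uniformly over all entries. If a cross-spectrum is a
trigonometric polynomial, this holds because its Toeplitz and circulant
matrices differ in $O(1)$ entries. The general case follows by uniform
approximation, since the norm of each matrix is at most the supremum norm of
the cross-spectrum.

Within each interval, group the outputs into blocks and apply the assigned
code. Estimate the $O(1)$ remaining outputs by zero, and invert the transform
at the root. Since that transform is orthogonal, the cost per sample is at most
$\frac1\pi\int_0^\pi\Phi_\omega\,d\omega+2\epsilon+o(1)$. \eop

\section{Proof of Theorem~\ref{thm:crossed}}\label{app:crossed}

\subsection{The Lower Bound}

We split the rate at the layer that makes the observations conditionally
independent, as in the converses of~\cite{Oohama05,WCW}. Fix a code of length
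$n$ with distortions $d_k$. Let $Y_k$ be the block of vectors $y^{(k)}$, let
$Z_k$ be the block of leaf noises of source $k$, and let $Y=(Y_1,\ldots,Y_K)$.
We first show that
\begin{equation}\label{eq:flat}
I(Y_k;C)+I(Z_k;C|Y)\ge nS_k^\flat(d_k).
\end{equation}

Let $L$ be an independent time index, uniform on $[n]$. Write $x_o$, $y$, and
$z_i$ for the variables of source $k$ at time $L$, and drop $k$ from $\Gamma_k$,
$\tau_k$, and $c_k$. Put $f=\E[x_o|C,L]$, and write
\[
f=\kappa^Ty+\zeta,\qquad\text{where }\Gamma\kappa=\E[fy].
\]
If $\tau=0$, any solution $\kappa$ will do. If $\tau>0$, put
$W_c=\sum_{i:c(i)=c}z_i$ and choose $\kappa=\E[fW]/\tau$. This is a solution:
at each time, $y-\Gamma W/\tau$ is uncorrelated with every observation, and is
therefore independent of $C$.

The residual $\zeta$ is uncorrelated with $y$. It is also uncorrelated with
$x_o$, because $x_o-\E[x_o|y]$ is independent of $(y,C,L)$. If $\zeta=0$, then
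$f$ is both Gaussian and finite-valued, so $f=0$ and $S_k^\flat(d_k)=0$.
Otherwise, let $\sigma^2=\E\zeta^2$ and $\theta=\kappa/\sigma$. Then
$(x_o,y,f/\sigma)$ has the same covariance as $(x_o,y,\theta^Ty+\xi)$. Hence
$\theta$ is feasible at $d_k$. Also, by the Gaussian rate-distortion bound,
\begin{equation}\label{eq:flat1}
\frac1nI(Y_k;C)\ge I(y;C,L)\ge I(\theta^Ty;f)
\ge\frac12\log(1+\theta^T\Gamma\theta).
\end{equation}
This proves (\ref{eq:flat}) if $\tau=0$.

If $\tau>0$, let $e_i=\E[z_i|Y,C,L]$. Given $(Y,L)$, the pairs $(z_i,C_i)$ are
independent, so the $e_i$ are independent with mean zero. By the
Cauchy-Schwarz inequality,
\[
\tau\|\kappa\|_1=\E\Big[f\sum_i\sgn(\kappa_{c(i)})e_i\Big]
=\E\Big[\zeta\sum_i\sgn(\kappa_{c(i)})e_i\Big]
\le\sigma\Big(\sum_i\E e_i^2\Big)^{1/2}.
\]
Since the leaf noises are independent, it follows that
\[
\frac1nI(Z_k;C|Y)\ge\sum_i-\frac12\log\Big(1-\frac{\E e_i^2}\tau\Big)
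\ge\frac1{2\tau}\sum_i\E e_i^2\ge\frac\tau2\|\theta\|_1^2 .
\]
Together with (\ref{eq:flat1}), this proves (\ref{eq:flat}).

The $2K$ blocks $Y_k$ and $Z_k$ are independent. Apply the chain rule first to
the $Y_k$ with $k\ne l$, then to $(Y_l,Z_l)$, and then to the $Z_k$ with
$k\ne l$. Removing an independent variable from the conditioning cannot
increase a mutual information, so
\[
n\sum_iR_i\ge\sum_{k\ne l}\big(I(Y_k;C)+I(Z_k;C|Y)\big)
+I\big(Y_l,Z_l;C\,\big|\,(Y_k)_{k\ne l}\big).
\]
Given $(Y_k)_{k\ne l}$, the leaf noises of the other sources are private
randomness. Apply Lemma~\ref{lem:outer} with $\alpha=\mathbf 1$ to the $n$
samples of source $l$, and average over the conditioning. By (\ref{eq:dual}),
the last term is at least $nS_l(d_l)$.

This proves the first inequality of part (a) for every code. It passes to the
closure $\RD^*$ because $S_l$ and $S_k^\flat$ are lower semicontinuous. For
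$S_k^\flat$, this holds because $F_k$ has compact sublevel sets, after
restricting $\theta$ to the range of $\Gamma_k$ if $\tau_k=0$. The second
inequality of part (a) is (\ref{eq:flat}) with $K=1$.

\subsection{The Aligned Code}

For each $k$, define a unit vector $w_k$ and a diagonal matrix $G_k$ by
\[
w_{k,c}=\sqrt{|\theta_{k,c}|/\|\theta_k\|_1},\qquad
(G_k)_{cc}=\sgn(\theta_{k,c})\sqrt{|\theta_{k,c}|\,\|\theta_k\|_1}.
\]
Then $G_kw_k=\theta_k$ and $\mathrm{tr}\,G_k^2=\|\theta_k\|_1^2$. Let $V_k$ be
an $m\times(m-1)$ matrix such that $[\,w_k\ V_k\,]$ is orthogonal.

We use blocks of length $n=(m-1)^{K-1}$. In source $k$, label the $n$ time
instants by the tuples $(j_l)_{l\ne k}\in[m-1]^{K-1}$. The block $Y_k$ is then
an array with $K$ indices. Its $k$th index selects one of the $m$ parent
variables, and the other indices select the time. Define an array indexed by
the cells:
\begin{equation}\label{eq:array}
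X=\sum_{k=1}^K\big(V_1\otimes\cdots\otimes V_{k-1}\otimes G_k\otimes
V_{k+1}\otimes\cdots\otimes V_K\big)Y_k .
\end{equation}
Because $G_k$ is diagonal, the entry $X(\mathbf c)$ at the cell
$\mathbf c=(c_1,\ldots,c_K)$ involves source $k$ only through the samples of
$y^{(k)}_{c_k}$. An encoder in this cell can evaluate the same linear form on
its own observations. It obtains $X(\mathbf c)$ plus private noise of variance
\[
\eta(\mathbf c)=\sum_k\tau_k(G_k)_{c_kc_k}^2\prod_{l\ne k}(1-w_{l,c_l}^2).
\]
Note that $\eta(\mathbf c)\le\eta_*$ and $\sum_{\mathbf c}\eta(\mathbf c)=n\eta$.

Choose $M$ encoders in each cell, and let the others be silent. Each chosen
encoder forms $u_i$ by adding independent Gaussian noise of variance
$M-\eta(\mathbf c)>0$ to its linear form. Let $U(\mathbf c)$ be the average of
the $u_i$ in cell $\mathbf c$. Then $U$ is a sufficient statistic for $Y$, and
it equals $X$ plus white noise of unit variance.

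Apply the orthogonal matrix $\bigotimes_k[\,w_k\ V_k\,]^T$ to $U$. The noise
remains white. The signal splits into blocks according to the set of positions
$k$ at which $w_k^T$, rather than $V_k^T$, is applied. Since $w_k^TV_k=0$ and
$V_k^TV_k=I$, we read off the following from (\ref{eq:array}).
\begin{itemize}
\item If the set has two or more elements, the block is zero.
\item If the set is $\{k\}$, the block consists of the $n$ samples of
$\theta_k^Ty^{(k)}$. The decoder therefore attains distortion $d_k$.
\item If the set is empty, the block is
$\sum_k(I\otimes\cdots\otimes V_k^TG_k\otimes\cdots\otimes I)Y_k$. It has
$n(m-1)$ entries, and their total variance is
\[
n\sum_k\mathrm{tr}(V_k^TG_k\Gamma_kG_kV_k)=n(m-1)\sum_k\gamma_k(\theta_k).
\]
\end{itemize}
Subadditivity of entropy and concavity of the logarithm now give
\[
\frac1nI(Y;u)\le\sum_k\frac12\log(1+\theta_k^T\Gamma_k\theta_k)
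+\frac{m-1}2\log\Big(1+\sum_k\gamma_k(\theta_k)\Big).
\]
The encoders are independent given $Y$, so
\[
\frac1nI(x;u|Y)=\frac1n\sum_{\mathbf c}\frac M2\log\frac M{M-\eta(\mathbf c)}
\le\frac{M\eta}{2(M-\eta_*)}=\frac\eta2+\frac{\eta\eta_*}{2(M-\eta_*)} .
\]
By Lemma~\ref{lem:BT}, the sum of these two bounds is an achievable sum rate.
This is (\ref{eq:upper}). \eop

\section{Proof of Theorem~\ref{thm:necessary}}\label{app:necessary}

After relabeling, $T_1$ has a node $v$ whose cluster contains $1$ and $2$ but
not $3$, and $T_2$ has a node $v'$ whose cluster contains $2$ and $3$ but not
$1$. For $k>2$, choose any source and any $d_k>\Var(x_o^{(k)})$. These sources
need no rate.

In $T_1$ and $T_2$, give each leaf outside $\{1,2,3\}$ gain zero and unit noise
variance, so that it plays no role in (\ref{eq:Phi}). Let all other gains be
one. In $T_1$, put unit noise at the root, at $v$, and at leaf $3$. In $T_2$,
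put unit noise at the root, at $v'$, and at leaf $1$. Set the remaining noises
to zero. Encoders $1$, $2$, and $3$ then observe
\[
(y_1,y_1'),\qquad(y_1,y_2'),\qquad(y_2,y_2'),
\]
where $y$ and $y'$ are independent copies of the example of
Section~\ref{sec:example} with $m=2$ and $\tau=0$. By (\ref{eq:single}),
\[
S_1(d(\beta))+S_2(d(\beta))=\log(1+3\beta)+\log(1+\beta).
\]

Let $u_1,u_2,u_3$ be $\sqrt\beta$ times the three forms in (\ref{eq:three}),
each with independent standard normal noise added. Then $u_2+u_3$ is
$\sqrt\beta(y_1+y_2)$ plus noise of variance two, and $u_2-u_1$ is
$\sqrt\beta(y_1'+y_2')$ plus noise of variance two. Both roots are thus
recovered with distortion at most $d(\beta)$. Each form has variance four, so
the sum rate is at most $\frac32\log(1+4\beta)$. Since $r<4/3$, we can fix
$\beta$ so large that
\[
\tfrac32r\log(1+4\beta)<\log(1+3\beta)+\log(1+\beta).
\]

Now take $d_1=d_2=d$ slightly larger than $d(\beta)$. By (\ref{eq:single}) and
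(\ref{eq:dual}), there is a $\mu>0$ such that
\[
r\,I(x;u)<\sum_{k=1}^2\big(\Phi_k(\mathbf 1,\mu)-\mu d\big),
\qquad\Var(x_o^{(k)}|u)<d\quad(k=1,2).
\]
With the test channels fixed, every quantity here is continuous in the source
parameters. The inequalities therefore hold for all nearby parameters, and
these include an open set on which all noise variances are positive. On that
set, Lemma~\ref{lem:BT} and (\ref{eq:dual}) give $rS<S_1(d)+S_2(d)$. The right
side is finite because $S_k\le S$, as in the proof of
Theorem~\ref{thm:factor}. The last assertion of the theorem follows on
combining this with Theorem~\ref{thm:add}. \eop

\end{document}
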